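# The Minimax Trade-off Between Strong and Weak Labels in Online Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selective sampling with a strong annotator, whose expected label is linear in the $d$-dimensional data point, and a weak annotator, whose label is flipped with extra probability $p<1/2$ on an arbitrary unknown region. The data sequence is fixed in advance and satisfies a Tsybakov margin condition with exponent $\alpha$. For any expected budgets of strong and weak labels, we determine the minimax regret up to logarithmic factors, except when $\alpha>1$ and $p^2d$ lies in a polylogarithmic window around $1$. Below this window, or when $\alpha\le1$, the better of the two annotators is optimal on its own. Above it, and for $\alpha>1$, the regret has an additional term in which the two budgets multiply, and mixing can beat either annotator by a polynomial factor. The matching algorithm knows $p$ and $\alpha$ and is not computationally efficient. It never learns the noisy region: it uses strong labels to resolve large margins and weak labels to resolve small ones. The characterization extends to pools of annotators with noise rates at most $1/4$.

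## 1 Introduction

In selective sampling, a learner classifies a stream of points and pays only for the labels it requests. Labels are often available at several prices, and the cheaper ones are less reliable. Malagò, Cesa-Bianchi and Renders [12] proposed a simple model of this situation. The strong label of $x$ has mean $u^\top x$. The weak label has the same mean outside an unknown region, and mean $(1-2p)u^\top x$ inside it. They choose between the annotators by training a disagreement classifier, and they derive a concentration inequality for least squares on the mixed labels. They also observe that mixing may be pointless when the weak annotator is too poor or too good. Their analysis gives neither an explicit regret bound nor a lower bound.

We determine how much any method can gain in this model. Consider a fixed sequence of $T$ points, at most $T\varepsilon^\alpha$ of which have margin at most $\varepsilon$, for every $\varepsilon>0$. The learner may request $S$ strong and $W$ weak labels in expectation. Let $\theta=1-2p$. Suppose that $\alpha\ge1$, that $p^2d$ exceeds a large multiple of $\ln T$, that $d\le S\le\theta^2W$, and that $W\le d(T/d)^{2/(2+\alpha)}$. Up to logarithmic factors, the minimax regret per round is then

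$$
\Big(\frac{d}{\theta^2W}\Big)^{\frac{1+\alpha}{2}}+\frac{p^2d}{\theta^2W}\Big(\frac dS\Big)^{\frac{\alpha-1}{2}}. \tag{1}
$$

Theorem 1 covers the remaining budgets as well. The first term of (1) is the price of noisier labels. The second is the price of noise that varies from point to point. Such noise can erase the size of the margin while preserving its sign. Rare exceptions to the current classifier then leave no trace in the weak labels of other points, and must be found by sampling. This search behaves like a passive learning problem of dimension $p^2d$. Strong labels help by shrinking the set of points that has to be searched.

The optimal allocation therefore reverses the intuition that the expert should be saved for points near the decision boundary. Our algorithm assigns large margins to the strong annotator and small margins to the weak one. Since the noisy region is unrestricted, no disagreement classifier can improve its worst-case regret by more than logarithmic factors.

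Learning from a weak and a strong labeler has been studied in [15, 16, 6]. These works give upper bounds on the number of strong labels under other assumptions, such as a good classifier for the disagreement [16] or control of the weak labeler's local error rate [6]. The multiple-teacher models of [7, 13] measure performance against an aggregate of the teachers. We are not aware of earlier matching bounds in terms of both budgets for the model of [12]. For a single annotator, star-shaped instances give lower bounds in [9, 13], and [9] shows that they govern the low-noise Tsybakov regime for general classes. We embed such instances in the linear model through nearly orthogonal vectors, as in the lower bounds for misspecified features of [8, 10]. The scale $p\approx d^{-1/2}$ appears there, and also in [11], where linear bandits are shown to tolerate misspecification proportional to the gap below this scale. Our main contribution is the exact rate above it.

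The algorithm borrows the variance-based query rule of [4], the independent levels of [2], and margin-dependent sampling from [5]. It aggregates interval forecasts with a variant of the prediction market of [1], and builds experts from a mistake bound as in [3]. The new step is to apply that mistake bound to the bias of least squares. This yields the dimension $p^2d$ in place of $d$.

Section 2 states the model and the results. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds.

## 2 Online Learning with Two Budgets

Let $2\le d\le T$ and $\alpha>0$. An instance consists of a sequence $x_1,\dots,x_T\in\mathbb R^d$ fixed in advance, a vector $u$, and an arbitrary noisy region $\widetilde\Omega\subseteq\mathbb R^d$. Write $\Delta_t=u^\top x_t$. We assume $\|x_t\|\le1$, $\|u\|^2\le d$, $|\Delta_t|\le1$, and

$$
T_\varepsilon:=\big|\{t:|\Delta_t|\le\varepsilon\}\big|\le T\varepsilon^\alpha\qquad\text{for all }\varepsilon>0. \tag{2}
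$$

All labels are independent and take values in $\{-1,+1\}$. The strong label has mean $\Delta_t$. The weak label has mean $\theta\Delta_t$ if $x_t\in\widetilde\Omega$ and mean $\Delta_t$ otherwise, where $\theta=1-2p$ and $0\le p<1/2$. We call $p$ the *rate* of the annotator, so the strong annotator has rate $0$.

At time $t$ the learner observes $x_t$, predicts $\widehat y_t$, and may then request either label or both. Its expected number of mistakes on the strong labels exceeds that of the Bayes classifier by

$$
R_T=\mathbb E\sum_{t=1}^T|\Delta_t|\,\mathbb 1\{\widehat y_t\ne\operatorname{sgn}\Delta_t\}.
$$

The learner knows $T,d,\alpha,p$ and the budgets $S,W\ge0$. On every instance, its expected numbers of strong and weak queries must be at most $S$ and $W$. Let $R^*$ be the infimum of the worst-case regret over such learners.

Put $\Lambda=\ln(2T^3)$. The symbols $\lesssim$ and $\approx$ hide factors $C\Lambda^c$, where $C$ and $c$ depend only on $\alpha$ and the number of annotators. We assume that $T$ exceeds a constant depending on the same quantities. A rate $p$ is *negligible* if $p^2d\le2^{-13}/\Lambda$, and *substantial* if $p^2d\ge200\Lambda$. The *resolution* of an annotator with budget $B$ is

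$$
\sigma(B,\theta)=\min\Big\{1,\ \max\Big\{\Big(\frac d{\theta^2B}\Big)^{\frac12},\Big(\frac d{\theta^2T}\Big)^{\frac1{2+\alpha}}\Big\}\Big\},
$$

where division by zero gives $+\infty$. We repeatedly use the fact that $\sigma=\sigma(B,\theta)<1$ implies

$$
d\le\theta^2B\sigma^2\qquad\text{and}\qquad d\le\theta^2T\sigma^{2+\alpha}. \tag{3}
$$

**Theorem 1.** *Let $\sigma_s=\sigma(S,1)$, $\sigma_w=\sigma(W,\theta)$, and*

$$
\Phi_0=T\min\{\sigma_s,\sigma_w\}^{1+\alpha},\qquad \Phi_1=T\sigma_s^{\alpha-1}\min\Big\{\sigma_s^2,\frac{p^2d}{\theta^2W}\Big\}.
$$

*For every $p$, we have $\Phi_0\lesssim R^*\lesssim\Phi_0+\Phi_1$. If $p$ is substantial, then $R^*\approx\Phi_0+\Phi_1$. If $p$ is negligible or $\alpha\le1$, then $R^*\approx\Phi_0$.*

The theorem also solves the problem with a single cost budget. Let a weak label cost $1$ and a strong label cost $\kappa\ge1$, and let the expected cost be at most $B$. Every admissible learner respects the budgets $(S,W)=(B/\kappa,B)$, and the budgets $(B/2\kappa,B/2)$ are affordable. An even split of the money is therefore optimal up to logarithmic factors whenever the bounds of Theorem 1 match.

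Substituting these budgets makes the observation of [12] quantitative. If $\theta^2\kappa\le1$, the weak annotator is too poor, and strong labels alone are optimal. If $\theta^2\kappa\ge1$ and either $p$ is negligible or $\alpha\le1$, the better single annotator is optimal. For a fixed substantial $p$, with $\alpha>1$, $\theta^2\kappa\ge1$ and $\kappa d\le B\le d(T/d)^{2/(2+\alpha)}$, the optimal regrets per round are as follows, up to logarithms and constants depending on $p$ and $\alpha$.

| Strong labels only | Weak labels only | Both |
|---|---|---|
| $(\kappa d/B)^{(1+\alpha)/2}$ | $d/B$ | $\kappa^{-1}(\kappa d/B)^{(1+\alpha)/2}$ |

Mixing gains a factor $\kappa$ over strong labels and a factor $(B/\kappa d)^{(\alpha-1)/2}$ over weak labels.

The same proofs handle a pool of $J$ annotators, each with its own rate $p_j$, noisy region and budget $W_j$. Regret is still measured with respect to $\Delta_t$.

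**Theorem 2.** *Let $\alpha\ge1$ and $p_1\le\dots\le p_J\le1/4$, with each rate either negligible or substantial. Put $B_j=W_1+\dots+W_j$ and $\sigma_j=\sigma(B_j,1)$, with $B_0=0$ and $\sigma_0=1$. If $B_J\ge d$, then*

$$
R^*\approx T\sigma_J^{1+\alpha}+\frac{Td}{B_J}\sum_{j:\ p_j\text{ substantial}}p_j^2\,\sigma_{j-1}^{\alpha-1}.
$$

## 3 A Multiscale Selective Sampler

The sampler has levels $\gamma=1,\frac12,\dots,2\varepsilon$ and a parameter $r$, which sets the regret allowed at each level. Each level either predicts or passes the point to the next one. It may use one annotator for regression and one, possibly the same, for checking its predictions. There are three types of level.

| Type | Regression annotator | Checking annotator |
|---|---|---|
| 1 | negligible rate $p_\gamma$ | none |
| 2 | non-negligible rate $p_\gamma\le1/4$ | rate at most $1/4$ |
| 3 | none | rate $p_\gamma>1/4$ |

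All levels of type 1 come first, and for them we set $\theta_\gamma=1$. For the other types, $\theta_\gamma$ is one minus twice the rate of the checking annotator. The analysis only uses that a label of rate $p$ has mean $a\Delta_t$ for some $a\in[1-2p,1]$. An annotator may thus be treated as having any larger rate.

With $C_1$ a large absolute constant, the parameters of level $\gamma$ are

$$
\eta=\frac{\theta_\gamma\gamma}{16},\quad \tau=\frac{\eta}{6\sqrt\Lambda},\quad n=\frac{2d\Lambda}{\tau^2},\quad h=C_1p_\gamma^2d\Lambda^2,\quad \rho=\frac{\gamma n}{r},\quad q=\frac{514\,h}{\theta_\gamma^2\gamma r}.
$$

We set $q=0$ for type 1 and $\rho=0$ for type 3. At each round, an independent coin $U_t$ takes the value $(\mathrm{regress},\gamma)$ with probability $\rho$ and $(\mathrm{check},\gamma)$ with probability $q$, for each level $\gamma$. With the remaining probability it is blank.

**Regression.** A level of type 1 or 2 keeps its own matrix $A=I/d+\sum_sx_sx_s^\top$, summed over the rounds on which it obtained a regression label $Y_s$. Define $z_t\in\mathbb R^T$ by $(z_t)_s=x_t^\top A^{-1}x_s$ on these rounds, and by zero elsewhere. The least squares estimate is $\widehat\Delta_t=\sum_s(z_t)_sY_s$. A round that reaches the level is *uncertain* if $x_t^\top A^{-1}x_t>\tau^2$, and *active* otherwise. At a level of type 3, all arriving rounds are active.

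**Forecasts.** On an active round, a level of type 1 forecasts $\mu_t=\widehat\Delta_t$. The other types aggregate experts, each of which announces an interval for the mean of the checking label. For $f\in\mathbb R$, define the closed interval

$$
H(f)=\{az:\ a\in[\theta_\gamma,1],\ z\in[-1,1],\ |z-f|\le\eta\},
$$

and set $H(f)=[-1,1]$ if this set is empty. The experts and their prior $\pi$ are as follows.

- **Type 2.** An expert is a sequence $e\in\{-1,0,1\}^T$. Under $\pi$ its entries are independent, and each of the values $\pm1$ has probability $1/(4T)$. The expert keeps a vector $b\in\mathbb R^T$, initially zero. On an active round with $e_t=0$, it announces $H(\widehat\Delta_t-z_t^\top b)$. On an active round with $e_t\ne0$, it announces $[-1,1]$ and adds $e_t\eta z_t/(2\tau^2)$ to $b$.
- **Type 3.** The experts form an $\eta$-net of the ball of radius $\sqrt d$, of size at most $(3\sqrt d/\eta)^d$, and $\pi$ is uniform. Expert $v$ announces $H(v^\top x_t)$.

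The weights $w(e)$ start at $\pi(e)$. Let $\delta_t^e(\mu)$ be the projection of $\mu$ onto the interval of $e$, minus $\mu$. The function $\sum_ew(e)\delta_t^e(\mu)$ is continuous, nonnegative at $-1$ and nonpositive at $1$. The forecast $\mu_t$ is its smallest zero in $[-1,1]$. When a checking label $Y_t$ is obtained, the update is

$$
w(e)\leftarrow w(e)\Big(1+\tfrac18\,\delta_t^e(\mu_t)\,(Y_t-\mu_t)\Big). \tag{4}
$$

The weights stay positive, and by the choice of $\mu_t$ they still sum to one.

**Algorithm 1** Multiscale selective sampler

```
1:  for t = 1, ..., T do
2:      observe x_t and draw U_t
3:      for γ = 1, 1/2, ..., 2ε do
4:          if the round is uncertain at level γ then
5:              if U_t = (regress, γ), query the regression annotator
                    and add the example to the regression of level γ
6:              predict +1 and go to the next round
7:          compute the forecast μ_t of level γ
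8:          if U_t = (check, γ), query the checking annotator and apply (4)
9:          if |μ_t| ≥ θ_γ γ/4, predict sgn(μ_t) and go to the next round
10:     predict +1
```

At most one label is requested per round. Neither the route of a point nor its prediction depends on the current coin or label, so the query can be issued after the prediction.

## 4 Analysis of the Sampler

The following bound does not require condition (2).

**Proposition 3.** *Let $\bar\theta=\min_\gamma\theta_\gamma$. Suppose $\bar\theta\varepsilon\ge1/T$ and $r\ge C_2d\Lambda^2/(\bar\theta^2\varepsilon)$, for a large absolute constant $C_2$. Then Algorithm 1 has regret $R_T\le\varepsilon T_\varepsilon+O(\Lambda r)$. Level $\gamma$ requests $O(d\Lambda^2/\gamma^2)$ regression labels, and its expected number of checking labels is*

$$
O\Big(\frac{p_\gamma^2d\Lambda^2}{\theta_\gamma^2}\Big(\frac1{\gamma^2}+\frac{T_\gamma}{\gamma r}\Big)\Big).
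$$

Since $\rho+q=O(d\Lambda^2/(\theta_\gamma^2\gamma r))$, the probabilities defining $U_t$ sum to at most one. The proof controls the points that are passed down although their margin is large. Define

$$
L(\gamma)=\mathbb E\sum_{t\text{ reaches level }\gamma}\Delta_t^2\,\mathbb 1\{|\Delta_t|>\gamma\},
$$

where reaching level $\varepsilon$ means reaching line 10. We show by induction that

$$
L(\gamma)\le\gamma r. \tag{5}
$$

Clearly $L(1)=0$. We first isolate the bias of least squares. At a level of type 1 or 2, let $m_s$ be the mean of the regression annotator's label at time $s$. Define $\beta\in\mathbb R^T$ by $\beta_s=m_s-\Delta_s$ if the level obtains a regression label at time $s$, and $\beta_s=0$ otherwise. Thus $|\beta_s|\le2p_\gamma|\Delta_s|$.

**Lemma 4.** *The level obtains at most $n$ regression labels, and $\|z_t\|\le\tau$ on active rounds. With probability at least $1-T^{-2}$, all active rounds satisfy*

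$$
\big|\widehat\Delta_t-\Delta_t-z_t^\top\beta\big|\le\eta/2. \tag{6}
$$

*Proof.* Each regression label multiplies $\det A$ by at least $1+\tau^2\ge e^{\tau^2/2}$. The total growth is at most $(1+T)^d\le e^{d\Lambda}$, which gives the first claim. The second follows from $\|z_t\|^2=x_t^\top A^{-1}(A-I/d)A^{-1}x_t$.

Next,

$$
\widehat\Delta_t-\Delta_t-z_t^\top\beta=\sum_s(z_t)_s(Y_s-m_s)-\tfrac1d\,x_t^\top A^{-1}u.
$$

The last term is at most $\tau$ in absolute value, because $u^\top A^{-1}u\le d^2$.

To bound the sum, give every pair (role, level) its own independent copy of all labels. At most one pair reads a label in any round, so the law of the process is unchanged. Condition on all coins and on the copies belonging to earlier levels. This fixes the rounds that reach level $\gamma$, its active rounds, and all the vectors $z_t$. Its regression labels remain independent with means $m_s$. By Hoeffding's inequality, the sum exceeds $\tau\sqrt{2\Lambda}$ in absolute value with probability at most $2e^{-\Lambda}=T^{-3}$. A union bound and $\tau(1+\sqrt{2\Lambda})\le\eta/2$ finish the proof. ∎

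Some expert of small description length corrects this bias on almost all rounds. Call a quantity *predictable* if it is determined by the instance and the coins and labels of earlier rounds.

**Lemma 5.** *Suppose (5) holds at a level of type 2 or 3. There is a random expert $e^*$ whose intervals are predictable, and which has the following properties. It announces $[-1,1]$ on $K$ exceptional rounds. On every other active round it announces $H(f_t)$ with $|f_t-\Delta_t|\le\eta$. Moreover, $\mathbb EK\le h$ and $\mathbb E\ln(1/\pi(e^*))\le h$.*

*Proof.* For type 3, take a net point within $\eta$ of $u$. Then $K=0$ and $\ln(1/\pi(e^*))=O(d\Lambda)$, which is at most $h$ because $p_\gamma>1/4$.

For type 2, define $e^*$ recursively. Let $f_t=\widehat\Delta_t-z_t^\top b$. Put $e_t^*=\operatorname{sgn}(f_t-\Delta_t)$ if the round is active and $|f_t-\Delta_t|>\eta$, and put $e^*_t=0$ otherwise. The exceptional rounds are those with $e_t^*\ne0$.

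On the event (6), an exceptional round has $e_t^*z_t^\top(\beta-b)\ge\eta/2$. As in the Perceptron analysis, its update decreases $\|\beta-b\|^2$ by at least

$$
\frac{\eta^2}{2\tau^2}-\frac{\eta^2}{4\tau^2}=9\Lambda.
$$

Hence $K\le\|\beta\|^2/(9\Lambda)$ on this event, and $K\le T$ always.

Each uncertain round enters the regression with probability $\rho$. Splitting these rounds according to whether $|\Delta_s|\le\gamma$, and using (5), gives

$$
\mathbb E\|\beta\|^2\le4p_\gamma^2\big(\gamma^2n+\rho L(\gamma)\big)\le8p_\gamma^2\gamma^2n=O(p_\gamma^2d\Lambda^2).
$$

The last step uses $\theta_\gamma\ge1/2$. Thus $\mathbb EK=O(p_\gamma^2d\Lambda)+1/T$. Finally, $\ln(1/\pi(e^*))\le K\Lambda+1$. Since $p_\gamma$ is not negligible, both expectations are at most $h$ for large enough $C_1$. ∎

**Lemma 6.** *In the setting of Lemma 5, let $D_t$ be the distance from $\mu_t$ to the interval of $e^*$. Then $\mathbb E\sum_{t\text{ active}}D_t^2\le16h/q$.*

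*Proof.* Write $\delta=\delta_t^{e^*}(\mu_t)$, so that $|\delta|=D_t$. The interval of $e^*$ contains the mean of the checking label $Y_t$. Given the past and $U_t$, we therefore have $\mathbb E[\delta(Y_t-\mu_t)]\ge\delta^2$. We also have $|Y_t-\mu_t|\le2$ and $|\delta|\le2$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, update (4) increases $\ln w(e^*)$ by at least $D_t^2/8-D_t^2/16$ in conditional expectation.

The update occurs with probability $q$ on each active round. On every sample path, the total increase is at most $\ln(1/\pi(e^*))$, because the final weight is at most one. Taking expectations proves the claim. ∎

*Proof of Proposition 3.* We prove (5) and bound the regret of the predictions made in line 9.

Consider first the levels of type 1. With probability at least $1-1/T$, inequality (6) holds at all of them. On this event, suppose inductively that every round reaching level $\gamma$ has $|\Delta_t|\le\gamma$. Since $p_\gamma$ is negligible,

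$$
|z_t^\top\beta|\le2p_\gamma\gamma\tau\sqrt n=2p_\gamma\gamma\sqrt{2d\Lambda}\le\gamma/32=\eta/2.
$$

So $|\mu_t-\Delta_t|\le\gamma/16$ on active rounds. Every prediction in line 9 is correct, and every passed round has $|\Delta_t|\le\gamma/2$. The complementary event contributes at most $1\le\gamma r/2$ to the regret of line 9 and to $L(\gamma/2)$.

Now take a level of type 2 or 3 that satisfies (5). Consider an active round that is not exceptional, and assume by symmetry that $\Delta_t\ge0$. Every point in the interval of $e^*$ is at least $\theta_\gamma\Delta_t-2\eta=\theta_\gamma(\Delta_t-\gamma/8)$. There are two cases to bound.

- If line 9 predicts wrongly, then $\mu_t\le-\theta_\gamma\gamma/4$. Hence $D_t\ge\theta_\gamma(\Delta_t+\gamma/8)$, which implies $\Delta_t\le2D_t^2/(\theta_\gamma^2\gamma)$.
- If the round is passed and $\Delta_t>\gamma/2$, then $D_t\ge\theta_\gamma(\Delta_t-3\gamma/8)\ge\theta_\gamma\Delta_t/4$.

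By Lemmas 5 and 6 and $q\le1$,

$$
L(\gamma/2)\le\frac{256h}{q\theta_\gamma^2}+h\le\frac{257h}{q\theta_\gamma^2}=\frac{\gamma r}2.
$$

This completes the induction. Similarly, the regret of line 9 at this level is at most $32h/(q\theta_\gamma^2\gamma)+h\le r$.

At any level of type 1 or 2, the expected number of uncertain rounds is at most $n/\rho=r/\gamma$. Their regret is at most $\gamma(r/\gamma)+L(\gamma)/\gamma\le2r$. Line 10 contributes at most $\varepsilon T_\varepsilon+L(\varepsilon)/\varepsilon\le\varepsilon T_\varepsilon+r$. There are $O(\Lambda)$ levels, so the regret bound follows.

Finally, the expected number of rounds reaching level $\gamma$ is at most $T_\gamma+L(\gamma)/\gamma^2\le T_\gamma+r/\gamma$. Multiplying by $q$ bounds the checking labels, and Lemma 4 bounds the regression labels. ∎

It remains to assign annotators to levels. Let $\Gamma=C_3\Lambda$, where $C_3$ is a large constant depending only on the number of annotators.

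*Upper bounds in Theorem 1.* Use all dyadic levels $\gamma\le1$ with $\gamma\ge\Gamma\min\{\sigma_s,\sigma_w\}$. If there are none, the trivial bound $R_T\le T\lesssim\Phi_0$ suffices. Levels with $\gamma\ge\Gamma\sigma_s$ have type 1 and use the strong annotator. The remaining levels use the weak annotator in every role, with the type dictated by $p$.

By (3), the last level satisfies $d\le\bar\theta^2T(2\varepsilon)^{2+\alpha}$. Hence $\bar\theta\varepsilon\ge1/T$, and both $d/(\bar\theta^2\varepsilon)$ and $\varepsilon T_\varepsilon$ are $\lesssim\Phi_0$. With $C_4$ a large constant, choose

$$
r=\frac{C_2d\Lambda^2}{\bar\theta^2\varepsilon}+C_4\Lambda^2\,\frac{p^2d}{\theta^2W}\sum_{\gamma\text{ of type 2 or 3}}T\gamma^{\alpha-1},
$$

omitting the second term if the sum is empty.

By (3) and the choice of $\Gamma$, the terms proportional to $\gamma^{-2}$ in Proposition 3 add up to at most $S$ strong and $W/2$ weak labels. By (2) and the choice of $r$, the terms involving $T_\gamma$ add at most $W/2$ weak labels. Both budgets are respected.

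If $p$ is negligible, the sum defining $r$ is empty and $R_T\lesssim\Phi_0$. Whenever it is nonempty, its levels lie in $[\Gamma\sigma_w,\Gamma\sigma_s)$, and $p^2d/(\theta^2W)\le\sigma_w^2\le\sigma_s^2$. For $\alpha\ge1$, the second term of $r$ is therefore $\lesssim\Phi_1$. For $\alpha\le1$, it is $\lesssim T\sigma_w^{1+\alpha}=\Phi_0$. ∎

*Upper bound in Theorem 2.* Use all dyadic levels with $\Gamma\sigma_J\le\gamma\le1$; the case with no levels is again trivial. For each level, take the smallest $j$ with $\gamma\ge\Gamma\sigma_j$, so that $\gamma<\Gamma\sigma_{j-1}$. For regression, use the annotator with the largest budget among the first $j$, treating its rate as $p_\gamma=p_j$. The level has type 1 if $p_j$ is negligible. Otherwise it has type 2, and is checked by the annotator with the largest budget overall.

These two budgets are at least $B_j/J\ge d\Gamma^2/(J\gamma^2)$ and $B_J/J$, respectively. Thus the terms proportional to $\gamma^{-2}$, summed geometrically, use at most half of each annotator's budget. The remaining terms fit in the other half if

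$$
r=\frac{4C_2d\Lambda^2}{\varepsilon}+C_4J\Lambda^2\,\frac d{B_J}\sum_{\gamma\text{ of type 2}}p_\gamma^2\,T\gamma^{\alpha-1}.
$$

Here $\bar\theta\ge1/2$, so (3) gives the hypotheses of Proposition 3, as well as $d/\varepsilon+\varepsilon T_\varepsilon\lesssim T\sigma_J^{1+\alpha}$. Since $\gamma^{\alpha-1}\lesssim\sigma_{j-1}^{\alpha-1}$, the claimed bound follows. ∎

## 5 Lower Bounds

Both lower bounds use a known data sequence and a prior of the following form. There are $k$ blocks. Each block has $M$ kinds of point, and each kind occurs on $N_0$ rounds. Independently, each block is in state $0$ with probability $1/2$, and in each state $i\in\{1,\dots,M\}$ with probability $1/(2M)$. In state $0$, all its points have $\Delta_t=g>0$. In state $i$, the points of kind $i$ have $\Delta_t=-g$. The remaining rounds are fillers with $\Delta_t=1$. Given the states, labels are independent, and the law of a label depends only on the state of its own block.

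Let $P_{b,i}$ be the law of the interaction given that block $b$ is in state $i$. Let $\mathcal K$ be the average of $\mathrm{KL}(P_{b,0}\|P_{b,i})$ over all $b$ and all $i\ge1$.

**Lemma 7.** *If $\mathcal K\le1/2$, the expected regret under the prior is at least $kN_0g/4$.*

*Proof.* A round of kind $i$ in block $b$ contributes at least

$$
\frac g2P_{b,0}(\widehat y_t=-1)+\frac g{2M}P_{b,i}(\widehat y_t=+1)\ge\frac g{2M}\big(1-\mathrm{TV}(P_{b,0},P_{b,i})\big).
$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Sum over the $kMN_0$ rounds. ∎

We bound $\mathcal K$ using three facts. First, by convexity and the chain rule, $\mathrm{KL}(P_{b,0}\|P_{b,i})$ is at most the expected sum, under $P_{b,0}$, of the divergences of the labels queried in block $b$. Second, conditioning on state $0$ at most doubles an expected number of queries. Third, for $\pm1$ variables with means $y$ and $y'$, where $|y'|\le1/2$, the divergence is at most $\frac43(y-y')^2$.

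The first bound is a standard argument of Assouad type [14].

**Proposition 8.** *For any $J$ annotators with budgets $W_j$ and $\theta_j=1-2p_j$, we have $R^*\gtrsim T\min_j\sigma(W_j,\theta_j)^{1+\alpha}\ge d$.*

*Proof.* Let $c=1/(7\sqrt J)$, $g=c\min_j\sigma(W_j,\theta_j)$ and $N=\lfloor Tg^\alpha\rfloor$. For large $T$ we have $N\ge1$. Take $M=1$, $k=\min\{d-1,N\}$ and $N_0=\lfloor N/k\rfloor$. Block $b$ consists of copies of the $b$th basis vector, with $u_b=\pm g$. Fillers are copies of the last basis vector, with $u_d=1$. Every noisy region is the whole space. Condition (2) holds, and

$$
\mathcal K\le\frac{12g^2}{k}\sum_j\theta_j^2\min\{W_j,N\}.
$$

If $k=N$, this is at most $12Jc^2\le1/2$. Otherwise $k\ge d/2$. The definition of the resolution gives $\theta_j^2g^2\min\{W_j,N\}\le c^2d$, so $\mathcal K\le24Jc^2\le1/2$. Lemma 7 gives regret at least $Tg^{1+\alpha}/16$. The final inequality in the statement holds because every resolution is at least $(d/T)^{1/(2+\alpha)}$. ∎

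The second bound produces the term in which the budgets multiply.

**Proposition 9.** *Let $p$ be substantial and $\theta=1-2p$. Split the annotators into a first group with total budget at most $S$, and a second group with total budget at most $W$ whose rates are all at least $p$. If $\sigma\in(0,1]$ satisfies $S\sigma^2\le d\le\theta^2W\sigma^2$, then*

$$
R^*\gtrsim T\sigma^{\alpha-1}\frac{p^2d}{\theta^2W}.
$$

*Proof.* Set

$$
\ell=\Big\lceil\frac{64\Lambda}{p^2}\Big\rceil,\quad k=\Big\lfloor\frac{d-2}{\ell+1}\Big\rfloor,\quad g=\frac{\sigma}{30\sqrt\Lambda},\quad M=\Big\lceil\frac{120\,\theta^2Wg^2}{k}\Big\rceil.
$$

Since $p^2d\ge200\Lambda$, we have $k\ge p^2d/(200\Lambda)$. Together with $\theta^2W\sigma^2\ge d$, this gives $M\le28\,\theta^2W\sigma^2/(p^2d)$. Put $N=T(g/2)^\alpha$ and $N_0=\lfloor N/(kM)\rfloor$. It suffices to prove $R^*\gtrsim Ng/M$. If $N_0=0$, then $Ng/M<k\le d$ and Proposition 8 applies. We may therefore assume $N_0\ge1$, and in particular $M\le T$.

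*The points.* There are unit vectors $v_1,\dots,v_M\in\mathbb R^\ell$ with $|v_i^\top v_j|\le p/4$ for all $i\ne j$. Indeed, for independent uniform vectors in $\{\pm\ell^{-1/2}\}^\ell$, a given pair fails with probability at most $2e^{-\ell p^2/32}\le2e^{-2\Lambda}$, and there are fewer than $T^2/2$ pairs.

Give each block $\ell+1$ coordinates of its own. On them, a point of kind $j$ equals $\frac12(1,v_j)$. The vector $u$ equals $2g(1,0)$ in state $0$ and $2g(1,-2v_i)$ in state $i$. Fillers equal $1/2$ on a further coordinate, where $u$ equals $2$. On a last coordinate, $x_t$ equals $t/(2T)$ and $u$ vanishes, which makes all points distinct. Then $\|x_t\|\le1$ and $\|u\|^2\le4+20g^2k\le d$.

In state $i$, a point of kind $j$ has

$$
\Delta_t=g\,(1-2v_i^\top v_j).
$$

This equals $-g$ for $j=i$, and otherwise lies in $[(1-p/2)g,(1+p/2)g]$. At most $N$ rounds are not fillers, and their margins exceed $g/2$. So (2) holds.

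*The annotators.* The first group has empty noisy regions. For the second group, let $\bar m=\theta(1+p/2)g$. Since $\theta(1+p/2)\le1-p/2$, every point of a block satisfies $\bar m/|\Delta_t|\in[\theta,1]$. For each annotator of this group, place each such point in its noisy region independently, with the probability that makes the mean label equal to $\bar m\operatorname{sgn}\Delta_t$. This is possible because the annotator's rate is at least $p$. Fillers lie outside all regions.

Every realization is a valid instance. After averaging over the regions, the labels are independent given the states. A label from the second group now carries information only about the sign of $\Delta_t$.

*The divergence.* Compare states $0$ and $i$ on a point of kind $j$. A label from the first group contributes at most $6g^2$ if $j=i$, and at most $g^2p^2/3$ otherwise. A label from the second group contributes at most $\frac43(2\bar m)^2\le9\theta^2g^2$ if $j=i$, and nothing otherwise. Averaging over $i$ and $b$, and using $S\le\theta^2W$, we obtain

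$$
\mathcal K\le\frac2k\Big[Sg^2\Big(\frac6M+\frac{p^2}3\Big)+\frac{9\theta^2Wg^2}{M}\Big]\le\frac{Sg^2p^2}{k}+\frac{30\,\theta^2Wg^2}{kM}.
$$

The first term is at most $200/900<1/4$, because $S\sigma^2\le d$. The second is at most $1/4$ by the choice of $M$. Lemma 7 gives $R^*\ge kN_0g/4\ge Ng/(8M)$. ∎

*Lower bounds in Theorem 1.* Proposition 8 gives $R^*\gtrsim\Phi_0$. Let $p$ be substantial. If $\sigma_w\ge\sigma_s$, then $\Phi_1\le\Phi_0$. Otherwise $\sigma_s>\sigma_w\ge(d/T)^{1/(2+\alpha)}$, which forces $\sigma_s=\min\{1,\sqrt{d/S}\}$. With (3), this yields $S\sigma_s^2\le d\le\theta^2W\sigma_s^2$. Proposition 9 with $\sigma=\sigma_s$ gives $R^*\gtrsim\Phi_1$. ∎

*Lower bound in Theorem 2.* Proposition 8 gives the first term, since $\sigma(W_j,\theta_j)\ge\sigma_J$ for all $j$. Let $p_j$ be substantial, and note that $d\le B_J\sigma_J^2$. If $\sigma_{j-1}=\sigma_J$, the $j$th term is dominated by the first term. Otherwise $\sigma_{j-1}=\min\{1,\sqrt{d/B_{j-1}}\}$. Apply Proposition 9 with the first $j-1$ annotators as the first group, and with $p=p_j$, $S=B_{j-1}$, $W=4B_J$ and $\sigma=\sigma_{j-1}$. Its hypotheses hold because $\theta\ge1/2$, and it gives the $j$th term. ∎

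## 6 Conclusion

We determined, up to logarithmic factors, the minimax trade-off between regret and the numbers of strong and weak labels, for fixed sequences under a margin condition. Mixing can give a polynomial gain when the weak noise rate is substantial and $\alpha>1$. The gain comes from dividing the margin scales between the annotators, and requires no estimate of where they disagree.

Several questions remain. For $\alpha>1$ and $2^{-13}/\Lambda<p^2d<200\Lambda$, we only prove $\Phi_0\lesssim R^*\lesssim\Phi_0+\Phi_1$. The sampler needs to know $p$ and $\alpha$, and its levels of types 2 and 3 maintain exponentially many experts. Finally, the lower bound uses an irregular noisy region, so it does not rule out better rates when that region is known to be simple.

## References

[1] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

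[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[4] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *ICML*, pages 121–128, 2009.

[5] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *Journal of Machine Learning Research*, 7:1205–1230, 2006.

[6] Y. Chen, K. Sankararaman, A. Lazaric, M. Pirotta, D. Karamshuk, Q. Wang, K. Mandyam, S. Wang, and H. Fang. Improved adaptive algorithm for scalable active learning with weak labeler. arXiv:2211.02233, 2022.

[7] O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13:2655–2697, 2012.

[8] S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

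[9] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

[10] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

[11] C. Liu, D. Qiao, M. Yin, I. Bogunovic, and Y.-X. Wang. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361, 2025.

[12] L. Malagò, N. Cesa-Bianchi, and J.-M. Renders. Online active learning with strong and weak annotators. NIPS workshop paper, 2014.

[13] A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] R. Urner, S. Ben-David, and O. Shamir. Learning from weak teachers. In *AISTATS*, pages 1252–1260, 2012.

[16] C. Zhang and K. Chaudhuri. Active learning from weak and strong labelers. In *Advances in Neural Information Processing Systems 28*, 2015.
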